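# Sharp Lower Bounds on Mutual Information in Gaussian Statistical Field Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schröfl and Floerchinger proved that the free scalar field of mass $m>0$ has finite mutual information between bounded regions at positive distance. We determine how small the mutual information can be in two geometric settings. For disjoint, connected, unbounded open subsets of the plane at distance $\delta>0$, the infimum is the value $\Lambda(m\delta)$ for two collinear half-lines. We express $\Lambda$ through the Painlevé III transcendent of the Ising model and prove that $\Lambda(r)>\frac18\log(C_*/r)$, where $C_*=2^{-4/3}\pi^{-2}e^{-12\zeta'(-1)}$. The difference of the two sides vanishes as $r\to0$. For bounded connected planar regions the lower bound persists, up to an additive term depending only on the mass and the diameters. For these regions, positive distance is therefore necessary as well as sufficient for finite mutual information. In every dimension $d\ge2$, we also show that a ball and the exterior of a concentric ball minimize the mutual information when the volumes of the inner region and of the gap are finite and prescribed. For thin gaps this is an area law lower bound with the optimal coefficient.

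## 1 Introduction

Mutual information measures all statistical dependence between two parts of a system. In a continuum field theory it needs no ultraviolet regularization, unlike the entropy of either part. It thus assigns a number to each pair of regions, and one would like to know what the geometry of the pair forces this number to be.

Schröfl and Floerchinger [1] studied this question for the centred Gaussian field on $\mathbb R^d$ with covariance $(-\Delta+m^2)^{-1}$. Building on Guerra, Rosen and Simon [2], they showed that $I(\Omega_A:\Omega_B)$ is finite for bounded open regions at positive distance, and infinite for two rectangles with a common face. They argued formally that only the boundaries contribute, which they call an area law. For two intervals in $d=1$ at distance $\delta$, this led them to

$$I=-\tfrac12\log\big(1-e^{-2m\delta}\big).\tag{1}$$

These results leave open whether the separation hypothesis can be relaxed for other shapes, such as two thin cusps meeting at their tips. They also give no rate of divergence in $d\ge2$.

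We settle both points for connected regions in the plane by finding the planar counterpart of (1). Let $\psi$ be the solution of the radial sinh-Gordon equation, a form of Painlevé III, specified by

$$\psi''+\frac{\psi'}{r}=\frac12\sinh2\psi,\qquad \psi(r)\sim\frac2\pi K_0(r)\quad(r\to\infty),\tag{2}$$

and put

$$\Lambda(r)=\frac18\int_r^\infty(s-r)\big(\sinh\psi(s)-\psi'(s)\big)^2\,ds,\tag{3}$$

with $\Lambda(0)=+\infty$ and $\Lambda(\infty)=0$.

**Theorem** (Theorems 5 and 6). *Let $\Omega_A,\Omega_B\subset\mathbb R^2$ be disjoint connected open sets at distance $\delta\ge0$, both of diameter at least $L\in(0,\infty]$. Then*

$$I(\Omega_A:\Omega_B)\ \ge\ \Lambda(m\delta)-2\Lambda(mL/2).$$

*The infimum over all such pairs is at most $\Lambda(m\delta)$, and so equals $\Lambda(m\delta)$ when $L=\infty$. Moreover, for every $r>0$,*

$$\Lambda(r)>\frac18\log\frac{C_*}{r},\qquad C_*=2^{-4/3}\pi^{-2}e^{-12\zeta'(-1)}=0.2927\ldots,$$

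*and the difference of the two sides tends to zero as $r\to0$.*

No boundary regularity is assumed, and the correction $2\Lambda(mL/2)$ is exponentially small for large $mL$. In particular, the finiteness theorem of [1] cannot be extended to any touching pair of connected planar regions. The slowest possible divergence is $\frac18\log(1/\delta)$, compared with $\frac12\log(1/\delta)$ in (1).

For $d\ge3$, distance and finite lower bounds on the diameters force no information to be shared (Remark 1). Volumes do, in every dimension, when one region surrounds the other.

**Theorem** (Theorem 8). *Let $d\ge2$. Among disjoint open sets $\Omega_A,\Omega_B\subset\mathbb R^d$ for which $|\Omega_A|$ and $|\mathbb R^d\setminus\Omega_B|$ take prescribed finite positive values, the mutual information is minimized by a ball of radius $a$ and the exterior of a concentric ball of radius $b$. As $b\downarrow a$ with $a$ and $m$ fixed, the minimum is asymptotic to*

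$$\frac{\Gamma(d/2)\,\zeta(d)}{(4\pi)^{d/2}}\;\frac{|\partial\mathbb B_a|}{(b-a)^{d-1}}.$$

The models for these statements are the extremal theorems of Teichmüller and of Carleman and Szegő for the capacity of a condenser, see [3, 4]. Our proofs draw on three further lines of work.

The first is the Brownian loop measure [5]. The mass of the loops meeting two sets was written as a determinant by Le Jan for Markov chains [6], and by Dubédat for smooth planar sets [7, Props. 2.1 and 2.2]. The same objects describe Dirichlet Casimir interactions [8, 9], and the area coefficient above is the familiar one for parallel plates. We need the loop representation for arbitrary open sets, so we include a proof.

The second is polarization, which was applied to heat kernels and functional integrals by Burchard and Schmuckenschläger [10] and by Morpurgo [11]. Our Lemma 2 is an instance of the rearrangement principle for supermodular integrands, see also [12]. It applies here because the condition that a loop visits both regions is submodular.

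The third is the theory of equation (2). Painlevé III appeared in Myers' work on diffraction by a strip [13]. We use the determinant formula of McCoy, Tracy and Wu [14] and Tracy's evaluation of the Ising short-distance constant [16]. The mutual information involves only one of the two operators in the formula of [14]. Isolating its contribution, including the constant, is done in the Appendices. To our knowledge, the two extremal theorems and the constant $C_*$ are new.

*Outline.* Section 2 expresses the mutual information through Brownian loops. Section 3 shows that symmetrization cannot increase it. Section 4 evaluates the extremal configurations and proves the lower bounds. Appendices A and B contain the analysis of $\Lambda$.

*Notation and Conventions.* Throughout, $m>0$. We write $p_t(x)=(4\pi t)^{-d/2}e^{-|x|^2/4t-m^2t}$ and $G=\int_0^\infty p_t\,dt$. The ball of radius $a$ about the origin is $\mathbb B_a$, and $\chi_E$ is the indicator function of $E$. Bars denote volume, or surface area in the case of a sphere. The modified Bessel functions are $I_\nu$ and $K_\nu$, and determinants are Fredholm determinants. We identify $\mathbb R^2$ with $\mathbb C$. In products over $i=1,\dots,n$, indices are cyclic.

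## 2 Mutual Information and Brownian Loops

### 2.1 Mutual Information of Gaussian Subspaces

Let $H^{-1}$ be the real Sobolev space with inner product $\langle f,(-\Delta+m^2)^{-1}g\rangle_{L^2}$. The field is the centred Gaussian process $\{\varphi(f)\}_{f\in H^{-1}}$ with this covariance. For open $E$, let $H_E$ be the closure of $C_0^\infty(E)$ in $H^{-1}$. For closed $E$, let $H_E$ consist of the elements supported in $E$. The orthogonal projection onto $H_E$ is $P_E$.

We write $I(A:B)$ for the mutual information between $\{\varphi(f)\}_{f\in H_A}$ and $\{\varphi(f)\}_{f\in H_B}$. For bounded open sets this is the quantity $D_{\rm KL}(\mu_{AB}\|\mu_A\otimes\mu_B)$ of [1]. It is monotone in both subspaces and continuous along increasing sequences of subspaces. The Gelfand–Yaglom formula states that

$$I(A:B)=\Phi(P_AP_B),\qquad \Phi(X):=-\tfrac12\operatorname{Tr}\log(1-XX^*).\tag{4}$$

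For a contraction $X$, this is finite exactly when $X$ is Hilbert–Schmidt and $\|X\|<1$. See [18] and [19, Ch. IV] for these facts. By [1, Sec. 4.3], (4) is finite when $A$ and $B$ are bounded open sets at positive distance.

We need one more continuity property. Suppose that $\Phi(X)<\infty$ and that self-adjoint contractions $Y_n,Z_n$ converge strongly to $Y,Z$. Then $Y_nXZ_n\to YXZ$ in Hilbert–Schmidt norm, and all operator norms are at most $\|X\|<1$. Hence

$$\Phi(Y_nXZ_n)\to\Phi(YXZ).\tag{5}$$

### 2.2 The Loop Representation

Let $\mathbb P^t_x$ be the law of the Brownian bridge with generator $\Delta$, from $x$ to $x$ in time $t$. The massive loop measure is

$$\mathbb L=\int_0^\infty\frac{dt}{t}\,p_t(0)\int_{\mathbb R^d}dx\;\mathbb P_x^t .$$

We denote by $\mathbb L(A,B)$ the mass of the loops that meet both $A$ and $B$.

**Proposition 1.** *Let $A,B\subset\mathbb R^d$ be disjoint, and either both open or both closed. Then*

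$$I(A:B)=\tfrac12\,\mathbb L(A,B)\in[0,\infty].\tag{6}$$

*In particular, $I(A:B)$ is non-increasing in $m$.*

*Proof.* First let $A$ and $B$ be bounded, open and at positive distance. Compress $(-\Delta+m^2)^{-1}$ to $L^2(A)\oplus L^2(B)$, and write the result and its diagonal part as

$$\hat G_0=\begin{pmatrix}\hat G_A&\hat G_{AB}\\ \hat G_{AB}^*&\hat G_B\end{pmatrix},\qquad \hat G_\otimes=\hat G_A\oplus\hat G_B .$$

The kernel of $\hat G_{AB}$ is the restriction of a function in $C_0^\infty(\mathbb R^{2d})$, so $\hat G_0-\hat G_\otimes$ is of trace class. Thus

$$D(z)=\det\big[(1+z\hat G_\otimes)^{-1}(1+z\hat G_0)\big]$$

is analytic and non-zero on $\mathbb C\setminus(-\infty,-m^2]$. Its logarithmic derivative is $\operatorname{Tr}[\hat G_0(1+z\hat G_0)^{-1}-\hat G_\otimes(1+z\hat G_\otimes)^{-1}]$. For $|z|<m^2$ this gives the absolutely convergent series

$$-\log D(z)=\sum_{n\ge2}\frac{(-z)^n}{n}c_n,\qquad c_n=\operatorname{Tr}(\hat G_0^n-\hat G_\otimes^n)=\int_{(A\cup B)^n\setminus(A^n\cup B^n)}\prod_iG(x_i-x_{i+1})\,dx .$$

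The last equality holds because each contributing product of blocks has at least two off-diagonal factors. It is therefore a product of two Hilbert–Schmidt operators with non-negative kernels.

For any symmetric function $F\ge0$ of $n$ points,

$$\int\mathbb L(d\gamma)\int_{[0,t]^n}F(\gamma(s_1),\dots,\gamma(s_n))\,ds=(n-1)!\int F(x)\prod_iG(x_i-x_{i+1})\,dx .$$

Indeed, ordering the times gives a factor $n!$. Let $t_1,\dots,t_n$ be the cyclic gaps between them. Integrating over the first time and using the weight $1/t$ gives the factor $t_n/(t_1+\dots+t_n)$, which cyclic symmetry replaces by $1/n$.

Let $\tau_A$ and $\tau_B$ be the times that the loop spends in $A$ and $B$. The last identity yields

$$\frac{c_n}n=\frac1{n!}\int\big[(\tau_A+\tau_B)^n-\tau_A^n-\tau_B^n\big]\,d\mathbb L .$$

Summing the series, we obtain

$$-\log D(z)=\int(1-e^{-z\tau_A})(1-e^{-z\tau_B})\,d\mathbb L\tag{7}$$

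for $|z|<m^2$. On $\operatorname{Re}z>0$ the integrand is bounded in modulus by the integrable function $|z|^2\tau_A\tau_B$. Both sides are thus analytic there, and (7) holds for all $z>0$. A loop meets an open set exactly when it spends positive time in it. So the right-hand side increases to $\mathbb L(A,B)$ as $z\to+\infty$.

The inclusion $L^2(A)\to H^{-1}$ has polar decomposition $V_A\hat G_A^{1/2}$, where $V_A$ is an isometry onto $H_A$, and likewise for $B$. Put $X=V_A^*V_B$. Then $\Phi(X)=I(A:B)<\infty$ and $\hat G_{AB}=\hat G_A^{1/2}X\hat G_B^{1/2}$. Taking a Schur complement gives

$$-\log D(z)=2\Phi(Y_{A,z}XY_{B,z}),\qquad Y_{E,z}=\big(z\hat G_E(1+z\hat G_E)^{-1}\big)^{1/2}.$$

Since $\hat G_E$ is injective, $Y_{E,z}\to1$ strongly. Now (5) proves (6) in this case.

For general disjoint open sets, exhaust them by relatively compact open subsets. Both sides of (6) converge monotonically.

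For disjoint compact sets, use their open $\varepsilon$-neighbourhoods. By mollification, the associated subspaces decrease to $H_A$ and $H_B$, so the left-hand side converges by (5). The right-hand side converges because the sets of loops decrease and have finite mass for small $\varepsilon$. Finally, exhaust disjoint closed sets by their intersections with closed balls. Smooth cut-offs show that the resulting subspaces have dense union in $H_A$ and $H_B$. ∎

## 3 Rearrangement of Regions

### 3.1 Polarization

For disjoint measurable sets $A,B$ with $|A|<\infty$, put $u=\chi_A-\chi_B$. For $v\in\{-1,0,1\}^n$, let $F(v)=1$ if $v$ has both an entry $+1$ and an entry $-1$, and let $F(v)=0$ otherwise. For $t>0$ and $n\ge2$, define

$$J_{t,n}(A,B)=\int F\big(u(x_1),\dots,u(x_n)\big)\prod_ip_{t/n}(x_i-x_{i+1})\,dx .$$

By the semigroup property, $J_{t,n}(A,B)\le n\,p_t(0)|A|$ and

$$|J_{t,n}(A,B)-J_{t,n}(A',B')|\le n\,p_t(0)\big(|A\triangle A'|+|B\triangle B'|\big).\tag{8}$$

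The functional $J_{t,n}$ tests a loop at $n$ equally spaced times. A continuous loop that meets an open set does so at some dyadic fraction of its duration. For open $A$ and $B$, Proposition 1 and monotone convergence therefore give

$$I(A:B)=\frac12\int_0^\infty\frac{dt}t\,\lim_{k\to\infty}J_{t,2^k}(A,B).\tag{9}$$

Let $\mathbb H$ be a half-space and $\sigma$ the reflection in its boundary. The polarization $u^{\mathbb H}$ equals $\max(u,u\circ\sigma)$ on $\mathbb H$ and $\min(u,u\circ\sigma)$ elsewhere. Write $u^{\mathbb H}=\chi_{A'}-\chi_{B'}$ with $A',B'$ disjoint. This operation moves $A$ towards $\mathbb H$ and $B$ away from it.

**Lemma 2.** $J_{t,n}(A',B')\le J_{t,n}(A,B)$.

*Proof.* We first check that

$$F(v\vee v')+F(v\wedge v')\le F(v)+F(v'),\tag{10}$$

where maxima and minima are taken entrywise. If $F(v\vee v')=1$, then both vectors contain $-1$ and at least one contains $+1$. If $F(v\wedge v')=1$, then both contain $+1$ and at least one contains $-1$. So the right-hand side is at least $1$ if either term on the left is $1$, and it is $2$ if both are.

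Write $J_{t,n}$ as an integral over $x\in\mathbb H^n$ of a sum over the points $(\sigma^{\epsilon_1}x_1,\dots,\sigma^{\epsilon_n}x_n)$, with $\epsilon\in\{0,1\}^n$. The $i$-th heat kernel equals

$$p_{t/n}(x_i-\sigma x_{i+1})+\big[p_{t/n}(x_i-x_{i+1})-p_{t/n}(x_i-\sigma x_{i+1})\big]\mathbf 1_{\{\epsilon_i=\epsilon_{i+1}\}},$$

and the bracket is non-negative. Put $v_i^0=u(x_i)$ and $v_i^1=u(\sigma x_i)$. After expanding the product of kernels, the integrand is a linear combination of the sums

$$S_\Pi=\sum_{\epsilon\text{ constant on each block of }\Pi}F(v_1^{\epsilon_1},\dots,v_n^{\epsilon_n}),$$

indexed by partitions $\Pi$ of $\{1,\dots,n\}$. The coefficients are non-negative and independent of $u$.

Fix a block of $\Pi$. For each $i$ in it, replace $(v_i^0,v_i^1)$ by $(v_i^0\vee v_i^1,\,v_i^0\wedge v_i^1)$. Pair up the terms of $S_\Pi$ that differ only in the value of $\epsilon$ on this block. In each pair, the two arguments $v,v'$ of $F$ become $v\vee v'$ and $v\wedge v'$. By (10), $S_\Pi$ does not increase. Treating all blocks in turn replaces $u$ by $u^{\mathbb H}$. ∎

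### 3.2 Symmetrization

We use the following theorem of Van Schaftingen [20]. There is a sequence of half-spaces such that the iterated polarizations of every non-negative $f\in L^1(\mathbb R^d)$ converge in $L^1$ to its symmetric decreasing rearrangement. The same holds for cap symmetrization about a half-axis issuing from the origin, with half-spaces whose boundaries contain the origin. In the plane, cap symmetrization is circular symmetrization.

For disjoint open $A,B\subset\mathbb R^2$, let $\theta_A(\rho)$ and $\theta_B(\rho)$ be the angular measures of their intersections with the circle $|x|=\rho$. Put

$$A^\circ=\{-\rho e^{i\theta}:\rho>0,\ |\theta|<\theta_A(\rho)/2\},\qquad B_\circ=\{\rho e^{i\theta}:\rho>0,\ |\theta|<\theta_B(\rho)/2\}.$$

These sets are disjoint because $\theta_A+\theta_B\le2\pi$. They are open because $\theta_A$ and $\theta_B$ are lower semicontinuous, by Fatou's lemma.

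**Proposition 3.** *Let $A,B\subset\mathbb R^d$ be disjoint open sets.*

1. *If $|A|=|\mathbb B_a|$ and $|\mathbb R^d\setminus B|=|\mathbb B_b|$ with $0<a\le b<\infty$, then $I(A:B)\ge I(\mathbb B_a:\mathbb R^d\setminus\overline{\mathbb B_b})$.*
2. *If $d=2$ and $A,B$ are bounded, then $I(A:B)\ge I(A^\circ:B_\circ)$.*

*Proof.* In the first case let $W=\mathbb R^d$. In the second, let $W$ be a disc about the origin containing $A\cup B$. All reflections used preserve $W$. Since $A\subset W\setminus B$ and $u=\chi_A+\chi_{W\setminus B}-\chi_W$, polarizing $u$ amounts to polarizing the two integrable functions $\chi_A$ and $\chi_{W\setminus B}$. The iterated polarizations of the pair $(A,B)$ therefore converge in measure to the symmetrized pair. Lemma 2 and (8) give the asserted inequality for every $J_{t,n}$, and (9) transfers it to $I$. ∎

## 4 Lower Bounds on the Mutual Information

### 4.1 Two Collinear Half-Lines

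Let $d=2$. By scaling, the mutual information of the half-lines $(-\infty,0]$ and $[\delta,\infty)$ on the real axis depends only on $r=m\delta$. From now on we take this quantity as the definition of $\Lambda(r)$. Theorem 5 identifies it with (3).

On $L^2(1,\infty)$, let $U$ be multiplication by the variable $u$, and let $T=T(r)$ be the operator with kernel

$$T(u,v)=\frac{\xi(u)\xi(v)}{u+v},\qquad \xi(u)=\frac{e^{-ru/2}}{\sqrt\pi}\Big(\frac{u+1}{u-1}\Big)^{1/4}.$$

**Lemma 4.** *For $r>0$, the operator $T$ is positive and of trace class, $\|T\|\le e^{-r/2}$, and*

$$\Lambda(r)=-\tfrac12\log\det(1-T^2).\tag{11}$$

*For $r\ge1$,*

$$\Lambda(r)\le-\frac12\log\Big(1-\frac{e^{-2r}}{2\pi r}\Big).\tag{12}$$

*Proof.* Take $m=1$ and $\delta=r$. The elements of $H^{-1}(\mathbb R^2)$ supported on the real axis are exactly the distributions $f(x_1)\otimes\delta_0(x_2)$ with $f\in H^{-1/2}(\mathbb R)$, see [21, Lem. 3.39]. Integration over the transverse momentum gives the squared norm

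$$\int\frac{|\hat f(k)|^2}{2\sqrt{1+k^2}}\frac{dk}{2\pi},\qquad \hat f(k)=\int f(x)e^{-ikx}\,dx .$$

For $g\in L^2(0,\infty)$, let $\mathcal Lg(z)=\int_0^\infty e^{-zx}g(x)\,dx$. By the Paley–Wiener theorem, the formulas

$$\hat f_A(k)=\sqrt2\,(1-ik)^{1/2}\mathcal Lg(-ik),\qquad \hat f_B(k)=\sqrt2\,(1+ik)^{1/2}e^{-ikr}\mathcal Lh(ik)$$

define isometries $g\mapsto f_A$ and $h\mapsto f_B$ from $L^2(0,\infty)$ onto $H_{(-\infty,0]}$ and $H_{[r,\infty)}$. For real $g,h\in C_0^\infty(0,\infty)$, the inner product of $f_A$ and $f_B$ is

$$\frac1{2\pi i}\int_{-i\infty}^{i\infty}\mathcal Lg(z)\,\mathcal Lh(z)\,e^{-rz}\Big(\frac{1+z}{1-z}\Big)^{1/2}dz=\int_1^\infty\mathcal Lg(u)\,\mathcal Lh(u)\,\xi(u)^2\,du .$$

Here we wrapped the contour around the cut $[1,\infty)$, using the rapid decay of both Laplace transforms in the right half-plane.

The product of the two projections is thus represented by $S^*S$, where $Sg=\xi\,\mathcal Lg$. The operator $S$ is Hilbert–Schmidt and $SS^*=T$. Hence $T$ is a positive trace class contraction, and (4) gives (11). The norm bound follows from

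$$T(r)=e^{-rU/4}\,T(r/2)\,e^{-rU/4}.\tag{13}$$

Finally, $\sqrt{u+1}/u\le\sqrt2$ gives $\operatorname{Tr}T=\int_1^\infty\xi^2/(2u)\,du\le e^{-r}/\sqrt{2\pi r}$. Since $\det(1-T^2)\ge1-(\operatorname{Tr}T)^2$, this proves (12). ∎

**Theorem 5.** *The half-line mutual information $\Lambda$ is given by (3). It is positive, continuous and strictly decreasing on $(0,\infty)$. The function $\Lambda(r)+\frac18\log r$ is strictly increasing, and*

$$\lim_{r\to0}\Big(\Lambda(r)+\frac18\log r\Big)=\frac18\log C_*,\qquad C_*=2^{-4/3}\pi^{-2}e^{-12\zeta'(-1)}.\tag{14}$$

*Consequently, $\Lambda(r)>\frac18\log(C_*/r)$ for all $r>0$.*

The first two sentences are proved in Appendix A and the rest in Appendix B.

### 4.2 Connected Regions in the Plane

For $\delta\ge0$ and $L\in(0,\infty]$, let $I_{\min}(\delta,L)$ be the infimum of $I(\Omega_A:\Omega_B)$ over disjoint connected open subsets of $\mathbb R^2$ that are at distance $\delta$ and have diameters at least $L$.

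**Theorem 6.** *For all such $\delta$ and $L$,*

$$\Lambda(m\delta)-2\Lambda(mL/2)\ \le\ I_{\min}(\delta,L)\ \le\ \Lambda(m\delta).$$

*In particular, $I_{\min}(\delta,\infty)=\Lambda(m\delta)$ and $I_{\min}(0,L)=+\infty$.*

*Proof.* We begin with the lower bound. It is trivial if $\delta\ge L/2$, because $\Lambda$ decreases. Otherwise, choose $\delta<\delta'<R<L/2$ and $0<\eta<R$. Place the origin at a point of $\Omega_A$ whose distance from $\Omega_B$ is less than $\delta'$.

Each region contains a point of modulus greater than $R$. By connectedness, $\Omega_A$ meets every circle about the origin with radius in $(0,R]$, and $\Omega_B$ meets every such circle with radius in $[\delta',R]$. These intersections have positive angular measure because the regions are open. For $A=\Omega_A\cap\mathbb B_{2R}$ and $B=\Omega_B\cap\mathbb B_{2R}$, it follows that $A^\circ\supset[-R,-\eta]$ and $B_\circ\supset[\delta',R]$. Propositions 1 and 3 give

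$$I(\Omega_A:\Omega_B)\ge I(A^\circ:B_\circ)\ge\tfrac12\,\mathbb L\big([-R,-\eta],[\delta',R]\big).$$

Consider a loop that meets both half-lines $(-\infty,-\eta]$ and $[\delta',\infty)$ but misses one of the two segments. It meets both $(-\infty,-R]$ and $[0,\infty)$, or else both $(-\infty,0]$ and $[R,\infty)$. Each alternative has mass $2\Lambda(mR)$. Hence

$$I(\Omega_A:\Omega_B)\ge\Lambda\big(m(\delta'+\eta)\big)-2\Lambda(mR).$$

Letting $\eta\to0$, $\delta'\to\delta$ and $R\to L/2$ proves the lower bound.

For the upper bound we may assume $\delta>0$. The half-strips

$$A_\varepsilon=(-\infty,0)\times(-\varepsilon,\varepsilon),\qquad B_\varepsilon=(\delta,\infty)\times(-\varepsilon,\varepsilon)$$

are admissible for every $L$. A loop of diameter $w$ that meets $A_1$ and $B_1$ has $w>\delta$, and its root lies within $2w+1$ of the origin. Let $w_1$ be the diameter of a bridge of duration one, which has Gaussian tails. Then

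$$\mathbb L(A_1,B_1)\le\int_0^\infty\frac{e^{-m^2t}}{4t^2}\,\mathbb E\Big[(2\sqrt t\,w_1+1)^2\,\mathbf 1_{\{\sqrt t\,w_1>\delta\}}\Big]dt<\infty .$$

A loop that meets $A_\varepsilon$ and $B_\varepsilon$ for every $\varepsilon>0$ meets both closed half-lines, by compactness. Continuity of $\mathbb L$ from above gives $\lim_{\varepsilon\to0}I(A_\varepsilon:B_\varepsilon)\le\Lambda(m\delta)$. ∎

**Corollary 7.** *Let $\Omega_A,\Omega_B\subset\mathbb R^2$ be disjoint connected open sets at distance $\delta$, with diameters at least $L>0$. Then*

$$I(\Omega_A:\Omega_B)\ \ge\ \frac18\log\frac{\min(1/m,\,L/2)}{5\delta}.$$

*For fixed $m$ and $L$, we have $I_{\min}(\delta,L)=\frac18\log(1/\delta)+O(1)$ as $\delta\to0$. If both regions are bounded, then $I(\Omega_A:\Omega_B)$ is finite if and only if $\delta>0$.*

*Proof.* Put $\lambda=\min(1/m,L/2)$. By Proposition 1, raising the mass to $1/\lambda$ does not increase $I$. Theorems 5 and 6 at this mass give

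$$I\ge\tfrac18\log(C_*\lambda/\delta)-2\Lambda(1).$$

By (12), $\Lambda(1)<0.011$, so $C_*e^{-16\Lambda(1)}>1/5$. The second claim is immediate from Theorems 5 and 6. For the last claim, $\delta=0$ gives $I=+\infty$ by Theorem 6, and the case $\delta>0$ is the finiteness theorem of [1]. ∎

*Remark 1.* Both connectedness and the restriction to $d=2$ are needed. A finite subset of the plane supports no non-zero element of $H^{-1}$, and neither does a segment in $d\ge3$. By (5), thin neighbourhoods of two disjoint sets of either kind have arbitrarily small mutual information. This is so for any prescribed $\delta>0$ and finite $L$.

### 4.3 Enclosed Regions and the Area Law

Let $d\ge2$. For $\ell\ge0$, let $N_\ell$ be the dimension of the space of spherical harmonics of degree $\ell$, and put $\nu=\ell+d/2-1$.

**Theorem 8.** *Let $\Omega_A,\Omega_B\subset\mathbb R^d$ be disjoint open sets with $|\Omega_A|=|\mathbb B_a|$ and $|\mathbb R^d\setminus\Omega_B|=|\mathbb B_b|$, where $0<a\le b<\infty$. Then*

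$$I(\Omega_A:\Omega_B)\ \ge\ -\frac12\sum_{\ell=0}^\infty N_\ell\log(1-\kappa_\ell^2),\qquad \kappa_\ell^2=\frac{I_\nu(ma)K_\nu(mb)}{I_\nu(mb)K_\nu(ma)},\tag{15}$$

*with equality for $\Omega_A=\mathbb B_a$ and $\Omega_B=\mathbb R^d\setminus\overline{\mathbb B_b}$. As $b\downarrow a$ with $a$ and $m$ fixed, the right-hand side is asymptotic to*

$$\zeta(d)\Big(\frac a{2(b-a)}\Big)^{d-1}=\frac{\Gamma(d/2)\,\zeta(d)}{(4\pi)^{d/2}}\;\frac{|\partial\mathbb B_a|}{(b-a)^{d-1}}.$$

*Proof.* By Proposition 3, it suffices to evaluate the concentric pair. The case $a=b$ follows from the case $a<b$ by monotonicity, so let $a<b$.

Choose a real orthonormal basis of spherical harmonics $Y$, and set $X_Y(\rho)=\int\varphi(\rho\omega)Y(\omega)\,d\omega$. These variables are well defined by the trace theorem. Those with $\rho<a$ span the Gaussian subspace of the ball, and those with $\rho>b$ span that of the exterior. By separation of variables in $G$, the processes for different $Y$ are independent, and for $\rho\le\rho'$,

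$$\mathbb E[X_Y(\rho)X_Y(\rho')]=i(\rho)k(\rho'),\qquad i(\rho)=\rho^{1-d/2}I_\nu(m\rho),\quad k(\rho)=\rho^{1-d/2}K_\nu(m\rho).$$

For $\rho\le a$, the variable $X_Y(\rho)-\frac{i(\rho)}{i(a)}X_Y(a)$ is orthogonal to $X_Y(\rho')$ for all $\rho'\ge a$. Similarly, for $\rho\ge b$, the variable $X_Y(\rho)-\frac{k(\rho)}{k(b)}X_Y(b)$ is orthogonal to $X_Y(\rho')$ for all $\rho'\le b$. So each $Y$ contributes one non-zero singular value to (4). It is the correlation coefficient of $X_Y(a)$ and $X_Y(b)$, which equals $\kappa_\ell$. This proves (15).

Put $s=\log(b/a)$. The Wronskian relation gives

$$-\log\kappa_\ell^2=\int_{ma}^{mb}\frac{dz}{z\,I_\nu(z)K_\nu(z)} .$$

As $\nu\to\infty$, we have $2\nu I_\nu(z)K_\nu(z)\to1$ uniformly on compact subsets of $(0,\infty)$. Given $\eta\in(0,1)$, the integral therefore lies between $2\ell s(1-\eta)$ and $2\ell s(1+\eta)$ for all $b\le2a$ and all sufficiently large $\ell$. The finitely many other terms of (15) contribute $O(\log(1/s))$. Since $N_\ell\sim2\ell^{d-2}/(d-2)!$, comparison with Riemann sums shows that the series is asymptotic to

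$$-\frac1{(d-2)!}\int_0^\infty x^{d-2}\log(1-e^{-2sx})\,dx=\frac{\zeta(d)}{(2s)^{d-1}} .$$

It remains to use $s\sim(b-a)/a$ and $|\partial\mathbb B_a|=2\pi^{d/2}a^{d-1}/\Gamma(d/2)$. ∎

*Remark 2.* The theorem also covers bounded surrounding regions, as in the setting of [1]. Suppose that $\mathbb R^d\setminus\Omega_B$ is compact, and let $W$ be a bounded open neighbourhood of it. Every loop that meets $\Omega_A$ and $\Omega_B$ meets $\Omega_B\cap W$. By Proposition 1, replacing $\Omega_B$ with this shell leaves the mutual information unchanged.

## 5 Conclusion

For bounded connected planar regions, the separation hypothesis of [1] is exactly the condition for finite mutual information. The optimal lower rate at small distance is $\frac18\log(1/\delta)$. For unbounded connected regions, the optimal bound at every distance is the Painlevé function (3). For enclosed regions in any dimension $d\ge2$, the volumes alone force at least the information shared by concentric balls, whatever the roughness of the boundaries.

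We have not classified the cases of equality, and for finite $L$ we have determined $I_{\min}(\delta,L)$ only to within $2\Lambda(mL/2)$. It would also be interesting to know whether Proposition 3 survives a ferromagnetic interaction, where the representation (6) is no longer available.

## Appendix A Closed-Form Expression for Two Half-Lines

Put $b(u)=(u-1)/(u+1)$, $\tilde\xi=b^{1/2}\xi$ and $\tilde T=b^{1/2}Tb^{1/2}$. Then $\tilde T$ is positive and of trace class, with $\|\tilde T\|<1$. McCoy, Tracy and Wu [14] proved that the solution of (2) is

$$\psi=\sum_{n\ge0}\frac2{2n+1}\operatorname{Tr}\big(T^{2n+1}+\tilde T^{2n+1}\big)=\log\frac{\det(1+T)\det(1+\tilde T)}{\det(1-T)\det(1-\tilde T)}.\tag{16}$$

This is their series with parameters $\nu=0$ and $\lambda=1/\pi$. Another proof was given by Widom [15]. Define

$$q=-\frac d{dr}\log\frac{\det(1+T)}{\det(1-T)},\qquad \tilde q=-\frac d{dr}\log\frac{\det(1+\tilde T)}{\det(1-\tilde T)},$$

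so that $q+\tilde q=-\psi'$. Our task is to find $q-\tilde q$.

We transfer both operators to one space. On $(1,\infty)$, let

$$d\rho_r=\frac{e^{-ru}\,du}{\pi\sqrt{u^2-1}},\qquad\langle f\rangle=\int f\,d\rho_r .$$

Let $M$ and $\tilde M$ be the operators on $L^2(\rho_r)$ with kernels

$$M(u,v)=\frac{v+1}{u+v},\qquad\tilde M(u,v)=\frac{v-1}{u+v}.$$

The kernel $(u+1)(v+1)/(u+v)$ defines a positive trace class operator $N$ on $L^2(\rho_r)$. We have $M=(U+1)^{-1}N$ and $\tilde M=Mb$, while a change of measure identifies $T$ with $(U+1)^{-1/2}N(U+1)^{-1/2}$. By cyclicity,

$$\det(1\pm M)=\det(1\pm T),\qquad \det(1\pm\tilde M)=\det(1\pm\tilde T).$$

For $\epsilon=\pm1$, define

$$f_\epsilon=(1+\epsilon M)^{-1}\mathbf 1,\qquad g_\epsilon=(1+\epsilon\tilde M)^{-1}\mathbf 1,$$

where $\mathbf 1$ is the constant function. The integral equations show that these functions are bounded and continuous. Moreover, $\xi f_\epsilon=(1+\epsilon T)^{-1}\xi$ and $\tilde\xi g_\epsilon=(1+\epsilon\tilde T)^{-1}\tilde\xi$.

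The following identities are of a standard type for such kernels, compare [22].

**Lemma 9.** *We have $q=\frac12\langle(u+1)(f_++f_-)\rangle>0$ and $\tilde q=\frac12\langle(u-1)(g_++g_-)\rangle$. Furthermore,*

$$\frac{d^2}{dr^2}\log\det(1-T^2)=-q^2,\qquad\frac{d^2}{dr^2}\log\det(1-\tilde T^2)=-\tilde q^2 .$$

*Proof.* Write $(\cdot,\cdot)$ for the inner product of $L^2(1,\infty)$. The family $T(r)$ is smooth in trace norm, with $T'=-\frac12\xi\otimes\xi$ and $\xi'=-\frac12U\xi$. Put $x_\epsilon=\xi f_\epsilon$, which lies in the domain of $U$, and

$$a_\epsilon=(\xi,x_\epsilon)=\langle(u+1)f_\epsilon\rangle>0 .$$

Then

$$\big(\log\det(1+\epsilon T)\big)'=-\tfrac\epsilon2a_\epsilon,\qquad a_\epsilon'=-(\xi,Ux_\epsilon)+\tfrac\epsilon2a_\epsilon^2 .$$

The first equation gives $q=\frac12(a_++a_-)$ and $(\log\det(1-T^2))'=\frac12(a_--a_+)$. From $\xi=(1+T)x_+=(1-T)x_-$ and $(u+v)T(u,v)=\xi(u)\xi(v)$, we obtain

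$$(\xi,Ux_-)-(\xi,Ux_+)=(Tx_+,Ux_-)+(Tx_-,Ux_+)=a_+a_- .$$

Hence $(a_--a_+)'=-\frac12(a_++a_-)^2=-2q^2$. The same argument applies to $\tilde T$. ∎

Now put

$$\alpha=\frac{\det(1+T)}{\det(1-\tilde T)},\qquad\beta=\frac{\det(1+\tilde T)}{\det(1-T)},$$

so that $\alpha\beta=e^\psi$ by (16).

**Lemma 10.** *We have $1/\beta=1-\langle g_+\rangle$ and $q-\tilde q=\sinh\psi$.*

*Proof.* Since $(v+1)+(u-1)=u+v$,

$$M+\tilde M^*=\mathbf 1\otimes\mathbf 1.\tag{17}$$

Apply the determinant formula for rank-one perturbations to (17) and to its adjoint. This gives

$$1-\langle f_+\rangle=\frac1\alpha,\qquad1+\langle f_-\rangle=\beta,\qquad1-\langle g_+\rangle=\frac1\beta,\qquad1+\langle g_-\rangle=\alpha.\tag{18}$$

Next, evaluate the double integral

$$\epsilon\iint\frac{(u+1)f_\epsilon(u)\,(v-1)g_\epsilon(v)}{u+v}\,d\rho_r(u)\,d\rho_r(v)$$

in both orders. The results are $\langle(u+1)f_\epsilon(1-g_\epsilon)\rangle$ and $\langle(u-1)g_\epsilon(1-f_\epsilon)\rangle$. Therefore $\langle(u+1)f_\epsilon\rangle-\langle(u-1)g_\epsilon\rangle=2\langle f_\epsilon g_\epsilon\rangle$, and Lemma 9 yields

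$$q-\tilde q=\langle f_+g_+\rangle+\langle f_-g_-\rangle .$$

By (17), $(1-\epsilon\tilde M^*)f_\epsilon=(1-\epsilon\langle f_\epsilon\rangle)\mathbf 1$. Also $g_\epsilon=\frac12(1-\epsilon\tilde M)(g_++g_-)$, because $\frac12(g_++g_-)=(1-\tilde M^2)^{-1}\mathbf 1$. Consequently,

$$\langle f_\epsilon g_\epsilon\rangle=\tfrac12\big(1-\epsilon\langle f_\epsilon\rangle\big)\langle g_++g_-\rangle .$$

Summing over $\epsilon$ and using (18), we find

$$q-\tilde q=\frac12\Big(\frac1\alpha+\beta\Big)\Big(\alpha-\frac1\beta\Big)=\frac12\Big(\alpha\beta-\frac1{\alpha\beta}\Big)=\sinh\psi.\qquad∎$$

It follows that $2q=\sinh\psi-\psi'$. By (11) and Lemma 9,

$$\Lambda''=\tfrac12q^2=\tfrac18(\sinh\psi-\psi')^2>0.\tag{19}$$

As $r\to\infty$, both $\operatorname{Tr}T$ and $a_\pm\le\|\xi\|^2/(1-\|T\|)$ decay exponentially, as do their counterparts for $\tilde T$. So all four log-determinants and their first derivatives decay exponentially. Integrating (19) twice from infinity gives (3) and shows that $\Lambda>0$ and $\Lambda'<0$.

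## Appendix B The Short-Distance Constant

The Ising scaling functions are

$$\tau_\pm(r)=\exp\Big[\frac14\int_r^\infty s\big(\sinh^2\psi-\psi'^2\big)ds\Big]\times\begin{cases}\sinh(\psi(r)/2)&(+)\\ \cosh(\psi(r)/2)&(-).\end{cases}$$

Tracy's theorem [16], see also [17, Eq. (1.12) and Thm. 1.2] with $\lambda=1/\pi$, states that

$$\tau_\pm(r)\sim2^{-1/6}e^{3\zeta'(-1)}\,r^{-1/4}\qquad(r\to0).\tag{20}$$

We first claim that

$$\log\big[\det(1-T^2)\det(1-\tilde T^2)\big]=\frac12\int_r^\infty s\big(\sinh^2\psi-\psi'^2\big)ds .$$

By Appendix A, the second derivative of the left-hand side is $-q^2-\tilde q^2=-\frac12(\sinh^2\psi+\psi'^2)$. By (2), the right-hand side has the same second derivative. Both sides vanish at infinity, so they agree. Together with (16), this gives $\det(1+T)\det(1+\tilde T)=\tau_++\tau_-$. Hence

$$e^{-2\Lambda}=\det(1-T^2)=\frac{\tau_++\tau_-}{\beta}.\tag{21}$$

It remains to find the behaviour of $\beta$. We abbreviate $g=g_+$.

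**Lemma 11.** *For all $r>0$ and $u\ge1$, we have $0<g(u)\le1$.*

*Proof.* Fix $u$. The identity

$$\frac{u-w}{(u+v)(v+w)}=\frac1{v+w}-\frac1{u+v}$$

shows that

$$(u+U)^{-1}\tilde T(u-U)=\tilde T-\big((u+U)^{-1}\tilde\xi\big)\otimes\tilde\xi .$$

Here $\tilde T(u-U)$ extends to a trace class operator, by (13). Let $Q=(u-U)(u+U)^{-1}$. Cyclicity and the rank-one determinant formula give

$$\det(1+\tilde TQ)=\det(1+\tilde T)\big(1-(\tilde Mg)(u)\big)=\det(1+\tilde T)\,g(u).$$

The real operator $\tilde TQ$ has norm less than one, so the left-hand side is positive. Thus $g>0$, and then $g=1-\tilde Mg\le1$. ∎

**Lemma 12.** *As $r\to0$, we have $1/\beta\sim\sqrt{\pi r/2}$.*

*Proof.* Let $\rho_0$ be the measure $\rho_r$ at $r=0$, and put $h(u)=\sqrt{2/(u+1)}$. From $\int_1^\infty\frac{dv}{(u+v)\sqrt{v-1}}=\frac\pi{\sqrt{u+1}}$ and partial fractions,

$$\int h\,d\rho_0=1,\qquad h(u)+(u-1)\int\frac{h(v)}{u+v}\,d\rho_0(v)=1 .$$

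Integrate the second identity against $g\,d\rho_r$ and use $\tilde Mg=1-g$. This gives

$$\langle g\rangle=\int gh\,d\rho_r+\int(1-g)h\,d\rho_0 .$$

By Lemma 10, $1/\beta=\int gh\,(1-e^{-ru})\,d\rho_0$. With $k_r(s)=g(1+s/r)$, this reads

$$\frac1{\beta\sqrt r}=\frac{\sqrt2}\pi\int_0^\infty k_r(s)\,\frac{1-e^{-r-s}}{(s+2r)\sqrt s}\,ds.\tag{22}$$

By Lemma 11, the integrand lies between $0$ and $\min(s^{-1/2},s^{-3/2})$. So it suffices to find the pointwise limit of $k_r$.

The equation for $g$ becomes

$$k_r(s)+\frac1\pi\int_0^\infty\frac{k_r(t)\,e^{-r-t}}{s+t+2r}\sqrt{\frac t{t+2r}}\;dt=1 .$$

Every sequence $r\to0$ has a subsequence along which $k_r$ converges weak-$*$ in $L^\infty(0,\infty)$. For fixed $s>0$, the kernel converges in $L^1(dt)$. Along the subsequence, $k_r$ therefore converges pointwise to a bounded solution of

$$k(s)+\frac1\pi\int_0^\infty\frac{k(t)e^{-t}}{s+t}\,dt=1.\tag{23}$$

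There is at most one bounded solution. Indeed, let $w$ be the difference of two, and integrate its equation against $e^{-s}w(s)$. The kernel $1/(s+t)$ is of positive type, so $\int e^{-s}w^2\,ds\le0$.

The solution is

$$k(s)=\sqrt{s/\pi}\;e^{s/2}K_0(s/2).$$

This function is bounded. To verify (23), substitute $s=2a$ and $t=2x$, write $x/(x+a)=1-a/(x+a)$, and use

$$\int_0^\infty\frac{e^{-x}K_0(x)}{\sqrt x\,(x+a)}\,dx=\frac{\pi e^aK_0(a)}{\sqrt a},\qquad\int_0^\infty\frac{e^{-x}K_0(x)}{\sqrt x}\,dx=\pi\sqrt{\frac\pi2}.$$

The first formula is [23, 6.627]. The second follows from it on multiplying by $a$ and letting $a\to\infty$.

Thus $k_r\to k$ pointwise. By dominated convergence, (22) tends to

$$\frac{2\sqrt2}{\pi^{3/2}}\int_0^\infty\frac{\sinh x}xK_0(x)\,dx=\frac{2\sqrt2}{\pi^{3/2}}\int_0^1\frac{\pi\,dc}{2\sqrt{1-c^2}}=\sqrt{\frac\pi2},$$

where we used $\int_0^\infty\cosh(cx)K_0(x)\,dx=\pi/(2\sqrt{1-c^2})$ for $0\le c<1$. ∎

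*Completion of the proof of Theorem 5.* Combining (20), (21) and Lemma 12 gives

$$e^{-2\Lambda(r)}\sim2^{1/3}\sqrt\pi\;e^{3\zeta'(-1)}\,r^{1/4},$$

which is (14).

For the monotonicity, put $y=r(\sinh\psi-\psi')=2rq>0$. By (19) and (2),

$$\Lambda''=\frac{y^2}{8r^2},\qquad y'=\sinh\psi-y\cosh\psi .$$

Wherever $y\ge1$, we have $y'\le-e^{-\psi}<0$. If $y(r_0)\ge1$ for some $r_0$, then $y$ is therefore strictly decreasing on $(0,r_0]$, and $y^2\ge1+\eta$ near zero for some $\eta>0$. Integrating twice would give

$$\liminf_{r\to0}\frac{\Lambda(r)}{\log(1/r)}\ge\frac{1+\eta}8,$$

contradicting (14). Hence $0<y<1$ everywhere, and

$$-\Lambda'(r)=\int_r^\infty\frac{y(s)^2}{8s^2}\,ds<\frac1{8r}.$$

So $\Lambda(r)+\frac18\log r$ is strictly increasing, and it exceeds its limit $\frac18\log C_*$ at zero. ∎

## References

[1] M. Schröfl, S. Floerchinger, *Relative entropy and mutual information in Gaussian statistical field theory*, arXiv:2307.15548.

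[2] F. Guerra, L. Rosen, B. Simon, *The $P(\phi)_2$ Euclidean quantum field theory as classical statistical mechanics*, Ann. of Math. 101 (1975), 111–259.

[3] V. N. Dubinin, *Condenser Capacities and Symmetrization in Geometric Function Theory*, Birkhäuser, 2014.

[4] G. Pólya, G. Szegő, *Isoperimetric Inequalities in Mathematical Physics*, Princeton University Press, 1951.

[5] G. F. Lawler, W. Werner, *The Brownian loop soup*, Probab. Theory Related Fields 128 (2004), 565–588.

[6] Y. Le Jan, *Markov loops, determinants and Gaussian fields*, arXiv:math/0612112.

[7] J. Dubédat, *SLE and the free field: partition functions and couplings*, J. Amer. Math. Soc. 22 (2009), 995–1054.

[8] H. Gies, K. Langfeld, L. Moyaerts, *Casimir effect on the worldline*, JHEP 06 (2003), 018.

[9] Y.-L. Fang, A. Strohmaier, *A mathematical analysis of Casimir interactions I: The scalar field*, arXiv:2104.09763.

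[10] A. Burchard, M. Schmuckenschläger, *Comparison theorems for exit times*, Geom. Funct. Anal. 11 (2001), 651–692.

[11] C. Morpurgo, *Sharp inequalities for functional integrals and traces of conformally invariant operators*, Duke Math. J. 114 (2002), 477–553.

[12] A. Burchard, H. Hajaiej, *Rearrangement inequalities for functionals with monotone integrands*, J. Funct. Anal. 233 (2006), 561–582.

[13] J. M. Myers, *Wave scattering and the geometry of a strip*, J. Math. Phys. 6 (1965), 1839–1846.

[14] B. M. McCoy, C. A. Tracy, T. T. Wu, *Painlevé functions of the third kind*, J. Math. Phys. 18 (1977), 1058–1092.

[15] H. Widom, *On the solution of a Painlevé III equation*, arXiv:solv-int/9808015.

[16] C. A. Tracy, *Asymptotics of a τ-function arising in the two-dimensional Ising model*, Commun. Math. Phys. 142 (1991), 297–311.

[17] T. Bothner, *A short note on the scaling function constant problem in the two-dimensional Ising model*, arXiv:1710.04295.

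[18] I. M. Gelfand, A. M. Yaglom, *Calculation of the amount of information about a random function contained in another such function*, Amer. Math. Soc. Transl. (2) 12 (1959), 199–246.

[19] I. A. Ibragimov, Y. A. Rozanov, *Gaussian Random Processes*, Springer, 1978.

[20] J. Van Schaftingen, *Universal approximation of symmetrizations by polarizations*, Proc. Amer. Math. Soc. 134 (2006), 177–186.

[21] W. McLean, *Strongly Elliptic Systems and Boundary Integral Equations*, Cambridge University Press, 2000.

[22] C. A. Tracy, H. Widom, *Fredholm determinants and the mKdV/sinh-Gordon hierarchies*, Commun. Math. Phys. 179 (1996), 1–9.

[23] I. S. Gradshteyn, I. M. Ryzhik, *Table of Integrals, Series, and Products*, 7th ed., Academic Press, 2007.
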